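\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{remark}{Remark}

\title{Hierarchical Clustering: the Revenue of Shallow Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Azar and Vainstein showed that a bisection, a tree of depth $2$ with two equal parts, always earns half of the optimal revenue in hierarchical clustering. We ask what more levels, or more parts, can earn. The star graph shows that neither depth $d$ nor $d$ parts can guarantee more than a $1-1/d$ fraction of the optimum.

First, we prove that depth $d$ always earns a $1-1/(d-7)$ fraction. The depth needed for a $1-\varepsilon$ fraction is therefore $1/\varepsilon$ up to an additive constant; previously only $O(1/\varepsilon)$ was known. Second, we prove that equal parts behave differently: the best hierarchy on $k$ equal parts earns only $1-\Theta(1/\sqrt k)$ in the worst case. If parts may exceed the average size by a factor $1+\eta$, the answer is $1-\Theta(1/(\eta k+\sqrt k))$. Third, when the optimal tree is a caterpillar, $k$ equal parts attain the bound $1-1/k$ asymptotically, for every $k$.
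\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) tree describes a data set at many resolutions. Dasgupta \cite{Das} turned the choice of such a tree into an optimization problem, and Moseley and Wang \cite{MW} introduced its maximization form. The input is a graph $G=(V,E,w)$ on $n$ points with nonnegative similarity weights. A rooted tree $T$ with leaf set $V$ earns the \emph{revenue}
\[
R(T)=\sum_{e\in E} w_e\,(n-|T_e|),
\]
where $T_e$ is the smallest cluster of $T$ that contains both ends of $e$. We write $OPT$ for the largest possible revenue.

An optimal tree can have depth $n-1$. Nevertheless, Alon, Azar and Vainstein \cite{AAV} proved that some bisection earns $OPT/2$, and that the constant is tight. This structural fact underlies their $0.585$ approximation algorithm.

A bisection has two levels and two equal parts, so their theorem is the first case of two questions. How much of $OPT$ can be earned with $d$ levels? How much can be earned by a \emph{$k$-section}, which divides the points into $k$ equal parts and builds a tree on the parts? The star graph gives the upper bounds $1-1/d$ and $1-1/k$. Both equal $1/2$ for a bisection, and it is natural to guess that both are tight. We show that the first guess is right up to seven levels, and that the second is wrong even in its order of magnitude.\\

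\noindent\textbf{Our contributions.}
\begin{itemize}
\item Every instance has a tree of depth at most $d$ with revenue at least $(1-\frac1{d-7})OPT$ (Theorem~\ref{thm:depth}). The least depth that guarantees $(1-\varepsilon)OPT$ thus lies between $\lceil1/\varepsilon\rceil$ and $\lceil1/\varepsilon\rceil+7$.
\item The worst-case relative loss of the best $k$-section is $\Theta(1/\sqrt k)$. With at most $k$ parts of size at most $(1+\eta)n/k$, it is $\Theta(1/(\eta k+\sqrt k))$, uniformly in $\eta\in[0,1]$ (Theorem~\ref{thm:sections}).
\item If a caterpillar is optimal, then some $k$-section earns $(1-\frac1k-o(1))OPT$, which is tight (Theorem~\ref{thm:cat}).
\end{itemize}

\begin{remark}
We do not determine the exact fraction for any depth $d\ge3$, and we conjecture that it is $1-1/d$. Our results compare restricted trees with the optimum. They do not improve the approximation ratio for unrestricted trees.
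\end{remark}

\noindent\textbf{Techniques.} Round the cluster sizes of an optimal tree up to a randomly shifted grid of spacing $n/d$. An edge then loses at most $n/(2d)$ on average. This is the right loss for the star, whose edges earn $n/2$ on average. It is too much for the clique, whose edges earn only $n/3$. To recover the difference, we gather the subtrees that are merged between two grid points into a cluster of their own. This helps only if those subtrees are joined by enough weight. We show that optimality supplies exactly the weight needed: otherwise, moving one subtree further down would increase the revenue.

The bad instances for $k$-sections combine a star with cliques slightly larger than a part. The star rewards adding the parts one at a time, but doing so cuts the cliques high in the tree. For caterpillars we form the parts from the top down, each as a random sample of the highest remaining leaves.\\

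\noindent\textbf{Related work.} Moseley and Wang \cite{MW} showed that average linkage and random splitting are $1/3$ approximations. The ratio was raised to $0.3364$ by Charikar et al.\ \cite{CCN}, to $0.4246$ by Ahmadian et al.\ \cite{Ahm}, and to $0.585$ in \cite{AAV}. Our use of a random shift follows \cite{AAV}, and the first step in Section~\ref{sec:cat} is a version of their random bisection.

The closest result is the sketching theorem of Vainstein et al.\ \cite{Vai}. They find a tree with $O(1/\varepsilon)$ internal nodes and revenue $(1-19\varepsilon)OPT$. This gives a loss of $O(1/d)$ at depth $d$, with a large constant and with clusters of unequal sizes. Lemma~\ref{lem:sketch} is a version of their construction. Jowhari \cite{Jow} studied trees that no single interchange improves, and proved that they earn at least $(n-2)/3$ times the total weight. We use the same interchange inequalities, together with longer moves. The heavy path decomposition is due to Sleator and Tarjan \cite{ST}.

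\section{Notation and Preliminaries}

We identify an HC tree with its family of clusters, a laminar family containing $V$ and all singletons. Its depth is the largest number of non-singleton clusters that contain one point. Adding a cluster never lowers the revenue, so some optimal tree is binary. We write $w(A,B)$ for the weight between disjoint sets $A$ and $B$, and $W$ for the total weight.

\begin{definition}
A \emph{$(k,\eta)$-section} is an HC tree in which $V$ is partitioned into at most $k$ clusters, called parts. Each part has at most $(1+\eta)n/k$ points and contains no smaller cluster other than singletons. A \emph{$k$-section} is a $(k,0)$-section.
\end{definition}

A $(k,\eta)$-section has depth at most $k$. When discussing sections we assume that $k$ divides $n$.

\begin{definition}
Fix a \emph{scale} $K$. The \emph{mass} $|A|$ of a set $A$ is $K/n$ times its number of points. At scale $K$ we write $R(T)=\sum_e w_e(K-|T_e|)$.
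\end{definition}

Changing the scale does not change ratios of revenues. In a binary tree with randomly permuted leaves, a given third point lies outside $T_e$ with probability $1/3$. Hence, as in \cite{MW},
\begin{equation}\label{eq:third}
OPT\ \ge\ \frac K3\cdot\frac{n-2}{n}\,W .
\end{equation}

\section{Existence of a High Revenue Shallow Tree}

\begin{theorem}\label{thm:depth}
For every $d\ge8$, every instance has a tree of depth at most $d$ and revenue at least
\[
\Big(1-\frac1{d-7}\Big)OPT .
\]
For no $d\ge 2$ can the factor be replaced by a constant larger than $1-1/d$.
\end{theorem}

Let $T$ be an optimal binary tree. We may assume $n>d$, since otherwise $T$ is already shallow enough. We work at scale $K=d-3$, so a single point has mass less than $1$.\\

\noindent\textbf{Defining the paths:} At each internal node of $T$, call a child of larger mass \emph{heavy}, breaking ties arbitrarily, and call the other child \emph{light}. A \emph{path} starts at the root or at a non-singleton light child, and follows heavy children down to a leaf. We list its clusters from the bottom as $C_0\subset C_1\subset\dots\subset C_N$. Put $B_0=C_0$ and $B_a=C_a\setminus C_{a-1}$, and let
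\[
s_a=|C_a|,\qquad h_a=|B_a|,\qquad w_{ab}=w(B_a,B_b).
\]
For $a\ge1$ we have $h_a\le s_{a-1}$, and we put
\[
W_a=w(C_{a-1},B_a),\qquad m_a=\frac{W_a}{h_a},\qquad \delta_a=\frac{W_a}{h_as_{a-1}}.
\]
Every edge $e$ \emph{belongs} to exactly one path, where it joins some $B_a$ to some $B_b$ with $a<b$. For such an edge, $|T_e|=s_b$.

The \emph{density} of an internal node with children $P,Q$ is $w(P,Q)/(|P||Q|)$. Thus $\delta_a$ is the density of $C_a$. Let $\delta_{N+1}$ be the density of the parent of $C_N$, or $0$ if $C_N=V$, and put $m_{N+1}=\delta_{N+1}s_N$.\\

\noindent\textbf{Defining the shallow tree:} Choose $u$ uniformly in $[0,1)$, and call the numbers in $u+\mathbb Z$ \emph{marks}. On each path, divide the indices $1,\dots,N$ into \emph{runs}: two indices $a<b$ are in the same run if $[s_a,s_b)$ contains no mark. This happens with probability
\[
q_{ab}=(1-s_b+s_a)_+ ,
\]
where $x_+=\max(x,0)$. For each run $\{i,\dots,j\}$ take the sets
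\[
C_j,\qquad F=B_i\cup\dots\cup B_j,\qquad F'=B_{i+1}\cup\dots\cup B_j,
\]
omitting $F'$ if it is empty. Note that $|F'|=s_j-s_i<1$. Over all paths, these sets and the singletons form a laminar family containing $V$. Finally, delete every non-singleton set that is strictly contained in a set of the family of mass at most $1$. Call the resulting tree $T^u$.

\begin{observation}\label{obs:delete}
If both ends of $e$ lie in one of the sets chosen above, of mass $x$, then $|T^u_e|\le\max(1,x)$.
\end{observation}

\begin{lemma}\label{lem:depth}
The depth of $T^u$ is at most $K+3$.
\end{lemma}

\begin{proof}
Fix a point $v$. At most one non-singleton cluster of mass at most $1$ contains $v$. We count the clusters of larger mass.

Let $V=U_0\supset U_1\supset\dots\supset U_t$ be the top clusters of paths that contain $v$ and have mass greater than $1$. Consider the path of $U_r$, and let $v\in B_a$ on this path. The path contributes $U_r$, at most one set $F$, and the sets $C_j$ with $a\le j<N$ and $s_j>1$ for which $j$ ends a run. Assign to each such $C_j$ a mark in $[s_j,s_{j+1})$. If $r<t$, then $B_a=U_{r+1}$, and so $s_j\ge s_a\ge2|U_{r+1}|$.

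The assigned marks are therefore distinct, lie in $[1,K)$, and avoid the intervals $[|U_r|,2|U_r|)$ for $1\le r\le t$. These intervals are disjoint subsets of $[1,K)$. Each contains a mark. For $r<t$ the interval contains at least two, because $|U_r|>2$. Since $[1,K)$ contains $K-1$ marks, the number of clusters of mass greater than $1$ that contain $v$ is at most
\[
2(t+1)+(K-1)-(2t-1)=K+2.\qedhere
\]
\end{proof}

\noindent Next we bound the expected loss $\ell_e=\mathbb E|T^u_e|-|T_e|$ of an edge. On a given path, put
\[
\psi(x)=(x-1)_+,\qquad g_a=\psi(s_a)-\psi(h_a),\qquad f_b=\sum_{c>b}h_cq_{bc}.
\]
Then $g_0=0$, and $0\le g_a\le s_{a-1}$ for $a\ge1$. Also $h_cq_{bc}\le\int_{s_{c-1}}^{s_c}(1-y+s_b)_+\,dy$, and summing over $c>b$ gives
\begin{equation}\label{eq:half}
f_b\le 1/2 .
\end{equation}

\begin{lemma}\label{lem:edge}
Let $e$ join $B_a$ to $B_b$, where $a<b$. If $s_b\le1$, then $\ell_e\le1$. If $s_b>1$, then $\ell_e\le f_b-q_{ab}g_a$.
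\end{lemma}

\begin{proof}
Let $\{i,\dots,j\}$ be the run of $b$. Then $s_j<s_b+1$ and $\mathbb E s_j=s_b+f_b$. Observation~\ref{obs:delete} gives $|T^u_e|\le\max(1,s_j)$, which proves the first claim.

Now let $s_b>1$, so that $|T_e^u|\le s_j$. It suffices to show that $|T^u_e|\le s_j-g_a$ whenever $a$ is in the same run as $b$. In that case both ends of $e$ lie in $F$ if $a=i$, and in $F'$ if $a>i$. In either case $|T^u_e|\le\max(1,s_j-s_{a-1})$. The claim follows because $g_a\le s_{a-1}$ and $g_a\le\psi(s_a)\le s_j-1$.
\end{proof}

\noindent The term $q_{ab}g_a$ is the gain from the new clusters. To show that it is large enough, we use the optimality of $T$.

\begin{lemma}\label{lem:moves}
On every path, $\delta_{a+1}\le\delta_a$ for $1\le a\le N$. Furthermore, fix $b\le N$, and for $1\le a<b$ put
\[
I_a=h_a\,w(C_{a-1},B_b)-h_bW_a,\qquad J_a=s_{a-1}w_{ab}-h_bW_a .
\]
Then for every such $a$,
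\begin{equation}\label{eq:moves}
\sum_{c=a}^{b-1}I_c\le0\qquad\text{and}\qquad J_a+\sum_{c=a+1}^{b-1}I_c\le0 .
\end{equation}
\end{lemma}

\begin{proof}
An \emph{interchange} replaces a subtree $((P,Q),S)$ by $((P,S),Q)$. It changes the revenue by $|Q|\,w(P,S)-|S|\,w(P,Q)$. In $T$ this change is nonpositive, and the same holds with $P$ and $Q$ exchanged. Thus
\[
\frac{w(P,S)}{|P||S|}\le\frac{w(P,Q)}{|P||Q|}\qquad\text{and}\qquad\frac{w(Q,S)}{|Q||S|}\le\frac{w(P,Q)}{|P||Q|}.
\]
The density of the parent of $P\cup Q$ is a weighted average of the two left sides. This proves the first claim.

Now move $B_b$ down the path by successive interchanges, until it is the sibling of $C_{a-1}$. The step that passes $B_c$ changes the revenue by $I_c$. If the last step makes $B_b$ the sibling of $B_a$ instead, it changes the revenue by $J_a$. Neither resulting tree is better than $T$.
\end{proof}

\noindent For $1\le a\le N$ define
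\[
Z_a=\psi(s_a)(m_{a+1}-m_a)-\delta_ah_a\psi(h_a).
\]
Note that $Z_a=0$ if $s_a\le1$. Lemma~\ref{lem:moves} gives $m_{a+1}-m_a\le\delta_a(s_a-s_{a-1})=\delta_ah_a$, and hence
\begin{equation}\label{eq:Z}
Z_a\le\delta_ah_ag_a\le W_a .
\end{equation}
The next lemma is the main step. It says that an increase of $m_a$ along a path forces weight between nearby light subtrees.

\begin{lemma}\label{lem:gain}
For every $b\le N$,
\[
\sum_{a=1}^{b-1}w_{ab}q_{ab}g_a\ \ge\ h_b\sum_{a=1}^{b-1}q_{ab}Z_a .
\]
\end{lemma}

\begin{proof}
The function $\phi(x)=\psi(x)(1-s_b+x)_+$ is a product of nonnegative, nondecreasing convex functions, so it has the same three properties. Write $\phi_a=\phi(s_a)=\psi(s_a)q_{ab}$, and note that $\phi_0=0$. Put $\alpha_0=\gamma_0=0$, and for $1\le a<b$ put
\[
\alpha_a=\frac{\phi_a-\phi_{a-1}}{h_a},\qquad \gamma_a=\frac{\psi(h_a)q_{ab}}{s_{a-1}} .
\]

We claim that $\alpha_a+\gamma_a\le\alpha_{a+1}$ for $0\le a\le b-2$. If $\gamma_a=0$, this follows from monotonicity and convexity. Otherwise $h_a>1$ and $q_{ab}>0$. Then $\alpha_a\le\phi_a\le\psi(s_a)$, while $\gamma_a\le q_{ab}$ because $h_a\le s_{a-1}$. The right derivative of $\phi$ at $s_a$ equals $\psi(s_a)+q_{ab}$, and by convexity it is at most $\alpha_{a+1}$. This proves the claim.

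Multiply the two inequalities in \eqref{eq:moves} by the nonnegative numbers $\alpha_a-\alpha_{a-1}-\gamma_{a-1}$ and $\gamma_a$, respectively, and sum over $a$. The result is
\begin{equation}\label{eq:comb}
\sum_{a=1}^{b-1}(\alpha_aI_a+\gamma_aJ_a)\le0 .
\end{equation}
We use $w(C_{a-1},B_b)=\sum_{c<a}w_{cb}$ and $W_b=h_bm_b$, and then sum by parts:
\begin{align*}
\sum_{a=1}^{b-1}\alpha_aI_a
&=W_b\phi_{b-1}-\sum_{a=1}^{b-1}w_{ab}\phi_a-h_b\sum_{a=1}^{b-1}m_a(\phi_a-\phi_{a-1})\\
&=\sum_{a=1}^{b-1}\psi(s_a)q_{ab}\big(h_b(m_{a+1}-m_a)-w_{ab}\big).
\end{align*}
Also $\gamma_aJ_a=\psi(h_a)q_{ab}(w_{ab}-h_b\delta_ah_a)$. Substituting both expressions in \eqref{eq:comb} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:total}
$(K-1)\sum_{e\in E}w_e\ell_e\le OPT+W$.
\end{lemma}

\begin{proof}
Fix a path, and let $L$ be the sum of $w_e\ell_e$ over the edges that belong to it. Put $\chi(x)=(K-x)/(K-1)$, which lies in $[0,1]$ for $x\in[1,K]$. In Lemma~\ref{lem:edge} we keep only a fraction $\chi(s_b)$ of the gain, and we bound that fraction by Lemma~\ref{lem:gain}. Expanding $f_a$, we obtain
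\[
L\le\sum_{a:\,s_a\le1}W_a+\sum_{a:\,s_a>1}\ \sum_{b>a}h_bq_{ab}\big(W_a-\chi(s_b)Z_a\big).
\]
Here and below, $a$ ranges over $1,\dots,N$. If $q_{ab}>0$, then $s_a<s_b<s_a+1$. So by \eqref{eq:Z},
\begin{align*}
W_a-\chi(s_b)Z_a&=(1-\chi(s_b))W_a+\chi(s_b)(W_a-Z_a)\\
&\le(1-\chi(s_a+1))W_a+\chi(s_a)(W_a-Z_a)=\frac{KW_a-(K-s_a)Z_a}{K-1}.
\end{align*}
The last expression is nonnegative, again by \eqref{eq:Z}. Hence \eqref{eq:half} gives
\begin{equation}\label{eq:L}
(K-1)L\le\sum_{a:\,s_a\le1}(K-1)W_a+\sum_{a:\,s_a>1}\frac K2W_a-\sum_a\frac{K-s_a}2Z_a .
\end{equation}

Let $\Gamma(x)=(K-x)\psi(x)/2$. Since $K-s_a=(K-h_a)-s_{a-1}$,
\[
-\frac{K-s_a}2Z_a=-\Gamma(s_a)(m_{a+1}-m_a)+\delta_ah_a\Gamma(h_a)-\frac{\psi(h_a)}2W_a .
\]
Summation by parts, with $\Gamma(s_0)=0$, gives
\[
-\sum_a\Gamma(s_a)(m_{a+1}-m_a)=\sum_aW_a\frac{\Gamma(s_a)-\Gamma(s_{a-1})}{h_a}-\delta_{N+1}s_N\Gamma(s_N).
\]
We substitute these identities in \eqref{eq:L} and collect the coefficient of $W_a$, keeping the terms $\delta_ah_a\Gamma(h_a)$ aside. If $s_a\le1$, the coefficient is $K-1\le K-s_a$. Suppose $s_a>1$. On $[0,K]$ we have $\Gamma(x)\ge(K-x)(x-1)/2$, with equality for $x\ge1$. So the coefficient is at most
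\[
\frac K2+\frac{K+1-s_a-s_{a-1}}2-\frac{\psi(h_a)}2=K-s_a+\frac{1+\min(h_a,1)}2\le K-s_a+1 .
\]
Therefore
\[
(K-1)L\le\sum_aW_a(K-s_a+1)+\sum_a\delta_ah_a\Gamma(h_a)-\delta_{N+1}s_N\Gamma(s_N).
\]

Now sum over all paths. The first terms add up to $OPT+W$. If $B_a$ is a singleton, then $\Gamma(h_a)=0$. Otherwise $B_a$ is the top of its own path, and the last term of that path is $-\delta_ah_a\Gamma(h_a)$. The last term of the root's path is zero. Thus all the remaining terms cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
By Lemma~\ref{lem:depth}, every $T^u$ has depth at most $d$. By Lemma~\ref{lem:total} and \eqref{eq:third},
\[
OPT-\mathbb E\,R(T^u)\le\frac{OPT}{K-1}\Big(1+\frac{3n}{K(n-2)}\Big)\le\frac{OPT}{K-4}.
\]
The last step is equivalent to $n(K-4)\le K(n-2)$, which holds since $n\ge K$. As $K-4=d-7$, some $u$ gives the required tree.

For the upper bound, take the unweighted star on $n$ points, and count sizes in points. Adding the points to the center one at a time earns $(n-1)(n-2)/2$. In a tree of depth at most $d$, the center has at most $d$ proper ancestors. Suppose that $n_i$ new points join it at the $i$th ancestor. Then $\sum_in_i=n-1$, and the revenue is
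\[
\sum_{i<j}n_in_j\le\Big(1-\frac1d\Big)\frac{(n-1)^2}{2}.
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{remark}
The proof uses the optimality of $T$ only through \eqref{eq:third} and Lemma~\ref{lem:moves}. By Jowhari's theorem \cite{Jow}, the bound \eqref{eq:third} holds for the revenue of any binary tree that no interchange improves. So the construction keeps a $1-1/(d-7)$ fraction of the revenue of \emph{any} binary tree that cannot be improved by moving a single subtree.
\end{remark}

\section{A Tight Bound for Equal and Nearly Equal Parts}

Let $\sigma_k(\eta)$ be the limit inferior, as $n\to\infty$, of the worst ratio between the revenue of the best $(k,\eta)$-section and $OPT$. From now on we work at scale $k$, so a part has mass at most $1+\eta$. All $o(1)$ terms refer to $n\to\infty$.

\begin{theorem}\label{thm:sections}
There is an absolute constant $C$ such that, for all $k\ge2$ and $\eta\in[0,1]$,
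\[
1-\frac{C}{\eta k+\sqrt k}\ \le\ \sigma_k(\eta)\ \le\ 1-\frac1{200(\eta k+\sqrt k)} .
\]
\end{theorem}

We start with a version of the sketch of \cite{Vai}, and include a proof for completeness.

\begin{lemma}\label{lem:sketch}
Let $T$ be a binary tree and let $k/n\le g<k$. There is a partition of $V$ into at most $3k/g$ pieces, and a tree $S$ in which every piece is a cluster and every non-singleton cluster is a union of pieces, such that $|S_e|\le|T_e|+2g$ for every $e$.
\end{lemma}

\begin{proof}
Call a node \emph{large} if its mass exceeds $g$. The minimal large nodes are disjoint, so there are fewer than $k/g$ of them. Each has mass at most $2g$, and we make each of them a piece.

The large nodes with exactly one large child form fewer than $2k/g$ vertical paths. Go up each of these paths, collecting the small subtrees that hang from it. Close a piece whenever the collected mass exceeds $g$, and also when the path ends. Every piece has mass at most $2g$. Fewer than $k/g$ pieces have mass greater than $g$, and each path has at most one other piece.

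The non-singleton clusters of $S$ are the pieces, the nodes with two large children, and the nodes at which a piece was closed. Every cluster of $T$ either lies inside a piece or lies inside a retained node whose mass is larger by at most $2g$.
\end{proof}

\begin{lemma}\label{lem:good}
We have $1-\sigma_k(\eta)=O(1/\sqrt k)$, and for $\eta>0$ also $1-\sigma_k(\eta)=O(1/(\eta k))$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sketch} to an optimal tree. By \eqref{eq:third}, $W=O(OPT/k)$.

For the first bound, let $g=\sqrt k$ and $z=\lceil3\sqrt k\rceil$. We may assume $z<k$. Remove a uniformly random set $A$ of mass $z$ from the pieces. Use its points to fill each piece up to the next integer mass, which needs total mass at most $z$. The unused points have integer total mass, and we attach them to the root as one more piece. Then split every piece into parts of mass $1$.

An edge meets $A$ with probability at most $2z/k$. If it avoids $A$, its cluster has mass at most $|T_e|+2g+z$. So the expected revenue is at least
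\[
(1-2z/k)\,OPT-(2g+z)W=(1-O(1/\sqrt k))\,OPT .
\]

For the second bound, let $g=9/\eta$. We may assume $g<k$. Split each piece into as few parts of mass at most $1+\eta$ as possible. For large $n$, all but one part of each piece can be given mass at least $1+\eta/2$. The number of parts is then at most $k/(1+\eta/2)+\eta k/3\le k$. The loss is at most $2gW=O(OPT/(\eta k))$.
\end{proof}

\begin{lemma}\label{lem:bad}
Let $r=\eta k+\sqrt k$. If $r\le k/200$, then $\sigma_k(\eta)\le1-1/(128r)$.
\end{lemma}

\begin{proof}
Put
\[
\epsilon=\frac1{\sqrt k},\qquad N=\Big\lfloor\frac k{(1+\eta)(1+\epsilon)}\Big\rfloor,\qquad\mu=\frac kN .
\]
Then $k-N\le r+1\le2r$ and $(1+\eta)(1+\epsilon)\le\mu\le2$. Let $n$ be a large multiple of $kN$, and divide $V$ into $N$ blocks of mass $\mu$. On each block place a uniform clique of total weight $1/N$. Add a uniform star of total weight $1$ that joins one point $o$ to all other points.

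Thus $W=2$, and the revenue of a tree is $2k$ minus its \emph{cost} $\sum_ew_e|T_e|$. The tree that adds the blocks one at a time, starting with the block of $o$, has cost at most
\[
\mu+(k+\mu)/2+o(1)\le k/2+3+o(1).
\]

Now consider any $(k,\eta)$-section. Let $y_1<\dots<y_t=k$ be the masses of the clusters from the part of $o$ up to the root. Let $H_i$ be the set of points that first appear in the $i$th of these clusters. Put $x_i=|H_i|$, and let $p_i$ be the number of parts in $H_i$. The star costs
\begin{equation}\label{eq:star}
\frac1k\sum_ix_iy_i+o(1)=\frac k2+\frac1{2k}\sum_ix_i^2+o(1).
\end{equation}

Put $\omega_i=p_i-x_i/\mu$. Since $p_i\ge x_i/(1+\eta)$, we have $\omega_i\ge\epsilon x_i/\mu$. Also $\sum_i\omega_i\le k-N\le2r$. Call $i$ \emph{loose} if $\omega_i>1/2$, and \emph{tight} otherwise. There are at most $4r$ loose indices.

Suppose first that the sets $H_i$ with loose indices have total mass at least $k/2$. By Cauchy--Schwarz, $\sum_ix_i^2\ge k^2/(16r)$. So the star alone costs at least $k/2+k/(32r)-o(1)$.

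Otherwise the sets with tight indices have total mass at least $k/2$. Let $\|x\|$ denote the distance from $x$ to the nearest integer. Let $\xi_{ij}$ be the fraction of block $j$ that lies in $H_i$, so that $\sum_j\xi_{ij}=x_i/\mu$. For tight $i$, the weight of the clique edges leaving $H_i$ is at least
\[
\frac1N\sum_j2\xi_{ij}(1-\xi_{ij})\ge\frac1N\sum_j\|\xi_{ij}\|\ge\frac{\|x_i/\mu\|}N=\frac{\omega_i}N\ge\frac{\epsilon x_i}k .
\]
An edge between $H_i$ and $H_{i'}$ has a cluster of mass $\max(y_i,y_{i'})\ge(y_i+y_{i'})/2$. So the cliques cost at least
\[
\frac\epsilon{2k}\sum_{i\text{ tight}}x_iy_i\ge\frac\epsilon{4k}\Big(\sum_{i\text{ tight}}x_i\Big)^2\ge\frac{\sqrt k}{16}\ge\frac k{16r},
\]
while by \eqref{eq:star} the star costs at least $k/2-o(1)$.

In both cases the revenue is below $OPT$ by at least $k/(32r)-3-o(1)$. For large $n$ this is at least $k/(64r)$. Since $OPT\le2k$, the lemma follows.
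\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sections}]
Lemma~\ref{lem:good} gives the lower bound. Lemma~\ref{lem:bad} gives the upper bound when $r\le k/200$. If $r>k/200$, recall that a section has depth at most $k$. The star then gives $\sigma_k(\eta)\le1-1/k\le1-1/(200r)$.
\end{proof}

\section{An Exact Bound for Caterpillars}\label{sec:cat}

A \emph{caterpillar} is a binary tree whose non-singleton clusters are the initial segments of an ordering of $V$. For these trees, neither the extra levels of Theorem~\ref{thm:depth} nor the larger loss of Theorem~\ref{thm:sections} is needed.

\begin{theorem}\label{thm:cat}
Fix $k\ge2$. For every caterpillar $T$ there is a random $k$-section $X$, independent of the weights, such that uniformly over all pairs $e$,
\[
\mathbb E\,(k-|X_e|)\ge\Big(1-\frac1k\Big)(k-|T_e|)-o(1).
\]
If $T$ is optimal, then some $k$-section earns $(1-\frac1k-o(1))OPT$, and the constant is best possible.
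\end{theorem}

Put $\beta=1-1/k$. For $1\le l\le k-1$ define
\[
r_l=\sqrt{\frac{l(k-l)}{k-1}},\qquad t_l=l-r_l,\qquad M_l=1+\beta t_l .
\]
We have $1\le r_l\le l$. The formula for $t_l$ is convex in $l$ and vanishes at $0$ and $1$, so $0=t_1\le t_2\le\dots\le t_{k-1}=k-2$. For $2\le l\le k$ put
\[
D_l=l-M_{l-1}=\frac{l-1}k+\beta r_{l-1}.
\]
In particular $D_k=2\beta$. For $2\le l\le k-1$, the identity $\beta r_l^2=l(k-l)/k$ gives
\[
\int_{t_{l-1}}^{t_l}\beta(l-\tau)\,d\tau=\frac\beta2\big((r_{l-1}+1)^2-r_l^2\big)=D_l .
\]
Thus $\beta(l-\tau)/D_l$ is a probability density on $[t_{l-1},t_l]$.\\

\noindent\textbf{Defining the labels:} We give points of $[0,k]$ labels in $\{1,\dots,k\}$, in decreasing order of the label. The thresholds below are independent and are shared by all points. Each point tosses its own independent coins.
\begin{itemize}
\item \emph{Step $k$.} Choose $\theta$ uniformly in $[0,2]$. Each point $y$ picks one of $\theta$ and $2-\theta$ by a fair coin. It gets label $k$ if $y-(k-2)$ exceeds the number picked.
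\item \emph{Step $l$, for $l=k-1,\dots,2$.} Choose $\tau_l\in[t_{l-1},t_l]$ with the density above. Each unlabeled point $y>\tau_l$ gets label $l$ with probability $1/(l-\tau_l)$. This is at most $1/r_l\le1$.
\item \emph{Step $1$.} All remaining points get label $1$.
\end{itemize}

\begin{observation}\label{obs:mass}
Given the thresholds, the probability of receiving any fixed label, as a function of $y$, has integral $1$.
\end{observation}

\noindent For label $k$ the integral is $(2-\theta)/2+\theta/2=1$. By induction, the unlabeled points before step $l$ have expected measure $l$, and they include all of $[0,t_l]$. Those above $\tau_l$ therefore have expected measure $l-\tau_l$, which proves the observation.

Define the \emph{cost} of two points to be $1$ if their labels agree, and the larger label otherwise.

\begin{lemma}\label{lem:pool}
For $0\le x<y\le k$, the expected cost of $x$ and $y$ is at most $1+\beta y$.
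\end{lemma}

\begin{proof}
For $l\le k-1$, let $c_l$ be the expected cost if the process is started at step $l$ with both points unlabeled. We show by induction that
\[
c_l\le1+\beta\min(y,t_l).
\]
Clearly $c_1=1$. Let $l\ge2$. If $y\le t_{l-1}$, then step $l$ affects neither point. So assume $y>t_{l-1}$, and write $M=M_{l-1}$ and $D=D_l$. By induction $c_{l-1}\le M$.

Condition on $\tau_l=\tau$, and put $p=1/(l-\tau)$. If $\tau\ge y$, the expected cost is at most $M$. If $x\le\tau<y$, it is at most $M+pD$. If $\tau<x$, it is at most
\[
p^2+2p(1-p)l+(1-p)^2M=M+pD+p^2\big((l-1-\tau)D-(l-1)\big).
\]
The last term is nonpositive, because
\[
(l-1-\tau)D\le r_{l-1}D=\frac{l-1}k\big(r_{l-1}+k-l+1\big)\le l-1 .
\]
The density of $\tau$ is $\beta/(pD)$. Averaging over $\tau$ gives $c_l\le M+\beta(\min(y,t_l)-t_{l-1})$, as required.

It remains to consider step $k$, which matters only if $y>k-2$. Put $z=y-(k-2)$ and $z'=(x-(k-2))_+$. If the two coins agree, exactly one of the points gets label $k$ with probability $(z-z')/2$. If they disagree, this probability is at most $(z+z')/2$. Overall it is at most $z/2$, so the expected cost is at most $M_{k-1}+D_kz/2=1+\beta y$.
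\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Place the $i$th leaf of the caterpillar at $ik/n$. Then $|T_e|$ is the larger of the positions of the two ends of $e$. Label the leaves by the process above.

Given the thresholds, the labels are independent, and the probability of each label is a step function of the position with at most $k$ jumps. By Observation~\ref{obs:mass} and Chebyshev's inequality, with probability $1-o(1)$ every label is used $n/k\pm n^{2/3}$ times. Make the classes equal by relabeling a uniformly random subset of each oversized class. Any given leaf is relabeled with probability $o(1)$.

Let $P_1,\dots,P_k$ be the final classes. Let $X$ have these parts, together with the clusters $P_1\cup\dots\cup P_l$. Unless an end of $e$ was relabeled, $|X_e|$ equals the cost of its two ends. Lemma~\ref{lem:pool} gives $\mathbb E|X_e|\le1+\beta|T_e|+o(1)$, which is the stated inequality because $k-1=\beta k$.

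If $T$ is optimal, sum this inequality over the edges and use \eqref{eq:third} to absorb the error term. Finally, a caterpillar is optimal for the star, where no $k$-section earns more than $(1-\frac1k+o(1))OPT$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Ahm} S. Ahmadian, V. Chatziafratis, A. Epasto, E. Lee, M. Mahdian, K. Makarychev and G. Yaroslavtsev. Bisect and conquer: hierarchical clustering via Max-Uncut Bisection. arXiv:1912.06983, 2019.
\bibitem{AAV} N. Alon, Y. Azar and D. Vainstein. Hierarchical clustering: a 0.585 revenue approximation. In \emph{COLT}, 2020. arXiv:2006.01933.
\bibitem{CCN} M. Charikar, V. Chatziafratis and R. Niazadeh. Hierarchical clustering better than average-linkage. In \emph{SODA}, 2019.
\bibitem{Das} S. Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.
\bibitem{Jow} H. Jowhari. Hierarchical clustering via local search. arXiv:2405.15983, 2024.
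\bibitem{MW} B. Moseley and J. R. Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting $k$-means, and local search. In \emph{NIPS}, 2017.
\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.
\bibitem{Vai} D. Vainstein, V. Chatziafratis, G. Citovsky, A. Rajagopalan, M. Mahdian and Y. Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. In \emph{AISTATS}, 2021. arXiv:2101.10639.
\end{thebibliography}

\end{document}
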